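# On the Trade-off Between Decomposition Depth and the Number of Cuts in Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decomposition cut of depth $t$ is computed from $2^t$ cones, whereas a concavity cut needs only one. We ask how many cuts this effort can save. Our measure is the least number of cuts whose eliminated regions cover the feasible polytope. For the maximization of a norm in $\mathbb R^n$ with relative tolerance $0<\varepsilon\le1$ we determine the worst case in two settings, up to factors exponential in $n$. For the Euclidean norm it is $\sqrt{(n-t)!}\;\varepsilon^{-(n-1)/2}$. For arbitrary norms and fixed $\varepsilon$ it is $\sqrt{n!}$ at every depth. The lower bounds hold for all decomposition and subdivision rules, and the upper bounds are attained by grid covers. For infinitely many $n$ we also construct a concave minimization problem that a single decomposition of depth $n$ solves, while conical, simplicial and rectangular algorithms based on concavity cuts or affine minorants need at least $(c\log n)^{n/2}$ partition sets.

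**Key words.** concave minimization, cone decomposition, decomposition cut, volume ratio, worst-case complexity.

## 1. Introduction

This paper deals with the cost of proving optimality when a concave function is minimized over a polytope $P\subset\mathbb R^n$. Many algorithms give such a proof by covering $P$ with simple sets on which the objective is not much smaller than the incumbent value. For the concavity cuts of Tuy (1964) these sets are simplices. Horst and Tuy (1996) describe the resulting cutting plane and conical algorithms.

Porembski (1999) replaced the cone behind a concavity cut by $2^t$ cones of dimension $n-t$ and obtained the *decomposition cuts* of depth $t$. Porembski (2004) built a partition algorithm on them. In his experiments, with up to 12 variables, it needed at most 9 iterations, while the conical algorithm often needed hundreds. The analysis in that paper concerns convergence. To our knowledge it has not been asked how the number of cuts depends on the depth.

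We answer this question for norm maximization. Let $\nu_t$ be the least number of cuts of depth at most $t$ whose eliminated regions, called *cells*, cover $P$. This number bounds the length of every run from below, whatever rules are used. Rule-independent bounds are studied in integer programming by Dey, Dubey and Molinaro (2023), among others. For a relative tolerance $0<\varepsilon\le 1$ we show that, up to factors exponential in $n$, the worst-case value of $\nu_t$ is

- $\sqrt{(n-t)!}\;\varepsilon^{-(n-1)/2}$ for the Euclidean norm;
- $\sqrt{n!}$ for arbitrary norms and fixed $\varepsilon$, independently of $t$.

Thus, for the Euclidean norm and fixed $\varepsilon$, a singly exponential number of cuts always suffices if and only if $t=n-O(n/\log n)$. For general norms no depth achieves this. The upper bounds use grid covers, and we do not claim them for the subdivision rules of Porembski (2004).

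For $t=0$ the lower bounds rest on comparing the volume of $P$ with that of the largest admissible simplex. This argument is classical for covers and triangulations of the cube (see Bliss and Su, 2005; Glazyrin, 2012). For $t>0$ the difficulty is that the cells are not affine copies of a fixed body, and their opposite facets may even cross. Counting facets does not give the Euclidean bound either. A product of $n/2$ triangles has fewer facets than a cell of depth $n/2$ may have, yet it can fill a fraction $c^n$ of a ball. Our tool is the family of hyperplanes that Porembski (2004) uses to subdivide between the cones. It slices every cell into simplices.

For general norms the closest results concern volume ratios. Ball (1991) studied the largest parallelepiped in a convex body. Galicer, Merzbacher and Pinasco (2019, Corollary 3.9) showed that for each fixed convex body there is a polytope with $O(n)$ facets of which no affine image of that body fills more than a fraction $(C/\sqrt n)^n$. We prove that one polytope has this property for all polytopes with at most $2n$ facets simultaneously. Litvak, Rudelson and Tomczak-Jaegermann (2014) have a simultaneous result for a wider class of polytopes, but it concerns the Banach–Mazur distance rather than volume and has a logarithmic loss.

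Section 2 introduces cells and the covers used for the upper bounds. Sections 3 and 4 treat the Euclidean norm and arbitrary norms. In Section 5 we show that on particular problems one cell can replace superexponentially many simplices and boxes. Section 6 contains some final remarks.

## 2. Basic Concepts

Let $n\ge2$. We consider the problem $\min\{f(x)\mid x\in P\}$, where $P$ is a full-dimensional polytope and $f$ is concave on $\mathbb R^n$ with bounded level sets $L(\gamma)=\{x\mid f(x)\ge\gamma\}$. Let $f^*$ be the optimal value, let $\varepsilon>0$, and put
$$L:=L(f^*-\varepsilon).$$
An algorithm with incumbent value $\hat f$ derives its cuts from $L(\hat f-\varepsilon)$, which is a subset of $L$.

In *norm maximization* we have $f=-\|\cdot\|$ for a norm with unit ball $K$, and we scale so that $f^*=-1$. Then $P\subset K$ and $L=(1+\varepsilon)K$. A strictly concave quadratic objective has the level sets of the Euclidean norm after an affine change of variables.

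The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $B^m$ for its unit ball in $\mathbb R^m$, and $B=B^n$. We often use
$$m!\ge (m/e)^m,\qquad (2/\sqrt m)^m\le\operatorname{vol}B^m\le(2\pi e/m)^{m/2}.\tag{1}$$

### 2.1. DECOMPOSITION CUTS AND CELLS

We recall what is needed from Porembski (2004, Sections 3 and 4). Each constraint is written as the nonnegativity of an affine function. A *pseudovertex* is a point, feasible or not, at which $n$ linearly independent constraints are binding. Two pseudovertices are *neighbors* if they share $n-1$ of these constraints. The two remaining constraints then define two rays on the line through the neighbors. An *N-set* is a set of nondegenerate pseudovertices in which these two rays always have opposite directions.

Let $0\le t\le n$ and $m:=n-t$. At depth $t$, cone decomposition yields an N-set described by $n+t$ constraints that are valid for the current subpolytope. These are $y_1,\dots,y_m$ and, for $k=1,\dots,t$, a *base* constraint $s_k$ and a *mirror* constraint $s_k'$. The $2^t$ pseudovertices are obtained by setting all $y_i$ and one function of each pair to zero. Relaxing $y_i=0$ to $y_i\ge0$ gives the $2^t$ cones. Both subdivision methods of that paper preserve this structure.

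A *decomposition cut* is an inequality $y_0(x)\le0$ such that $y_0$ is positive at all pseudovertices and the hyperplane $y_0=0$ meets every cone edge within the current level set. For $t=0$ this includes the concavity cut. For $t=n$ there are no edges and the whole subpolytope is discarded. We count this as a cut with $y_0\equiv1$.

For $\theta\in[0,1]^t$ define
$$h_k^\theta:=(1-\theta_k)s_k-\theta_ks_k',\qquad F_\theta:=\{x\mid h_1^\theta(x)=\dots=h_t^\theta(x)=0\},$$
$$T_\theta:=\{x\in F_\theta\mid y_0(x),\dots,y_m(x)\ge0\}.$$
The hyperplanes $h_k^\theta=0$ are those used in subdivision between the cones. For $j=0,\dots,m$ let $D_j(\theta)$ be the determinant whose rows are the gradients of the $y_i$ with $i\ne j$, followed by those of $h_1^\theta,\dots,h_t^\theta$.

DEFINITION 2.1. Let $y_0,\dots,y_m$ and $s_k,s_k'$, $k=1,\dots,t$, be affine functions, with $y_0\equiv1$ if $t=n$. The set $Z$ on which all of them are nonnegative is a *cell of depth $t$ for $L$* if the following hold.

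(A) The numbers $D_0(\sigma)$, $\sigma\in\{0,1\}^t$, are all positive or all negative.

(B) For each $\sigma\in\{0,1\}^t$ there are points $v_0(\sigma),\dots,v_m(\sigma)\in F_\sigma\cap L$ such that $y_j(v_j(\sigma))>0$ and $y_i(v_j(\sigma))=0$ for $i\ne j$.

We denote by $\nu_t(P,L)$ the least number of cells for $L$ of depth at most $t$ that cover $P$.

Every decomposition cut defines a cell. In (B), $v_0(\sigma)$ is a pseudovertex, and the other points are the intersections of its cone edges with the cutting hyperplane. For (A), let $\sigma$ and $\sigma'$ differ only in position $k$, and let $u$ be a direction of the line through their pseudovertices. Then $D_0(\sigma)$ and $D_0(\sigma')$ are the same nonzero multiple of $\nabla s_k^{\mathsf T}u$ and $-\nabla s_k'^{\mathsf T}u$. These have the same sign exactly when the two rays have opposite directions.

The cell contains everything that the cut removes from the current subpolytope. Hence *every partition or cutting plane algorithm that disposes of $P$ by cuts of depth at most $t$ uses at least $\nu_t(P,L)$ cuts.*

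### 2.2. SLICING A CELL INTO SIMPLICES

The following use of Cramer's rule is familiar from the theory of P-matrices and interval linear equations (cf. Rohn, 1989).

LEMMA 2.1. *Let $Z$ be a cell of depth $t$ for $L$, and let $V$ be the set of all points $v_j(\sigma)$. For every $\theta\in[0,1]^t$ we have $D_0(\theta)\neq0$, and $T_\theta$ is an $m$-simplex. Moreover,*
$$Z\subset\bigcup_{\theta\in[0,1]^t}T_\theta\subset\operatorname{conv}(V)\subset L.$$
*In particular, $Z$ is a polytope with at most $2n$ facets.*

*Proof.* Let $j\ge1$. The $n-1$ rows common to $D_0(\sigma)$ and $D_j(\sigma)$ are linearly independent and orthogonal to $u=v_j(\sigma)-v_0(\sigma)$. Therefore
$$D_j(\sigma)=(-1)^{j-1}D_0(\sigma)\,\frac{\nabla y_0^{\mathsf T}u}{\nabla y_j^{\mathsf T}u}.$$
By (B) the fraction is negative. So for each $j=0,\dots,m$ the number $D_j(\sigma)$ is nonzero, and its sign does not depend on $\sigma$.

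Put $\pi_\sigma=\prod_k\theta_k^{\sigma_k}(1-\theta_k)^{1-\sigma_k}$. These weights are nonnegative and sum to 1. Multilinearity of the determinant gives $D_j(\theta)=\sum_\sigma\pi_\sigma D_j(\sigma)\ne0$. Hence $F_\theta$ has dimension $m$ and contains a unique point $v_j(\theta)$ at which all $y_i$ with $i\neq j$ vanish. Multilinearity of the numerators in Cramer's rule gives
$$D_j(\theta)\,v_j(\theta)=\sum_\sigma\pi_\sigma D_j(\sigma)\,v_j(\sigma).$$
Thus $v_j(\theta)$ is a convex combination of the $v_j(\sigma)$, and so $y_j(v_j(\theta))>0$. It follows that $v_0(\theta),\dots,v_m(\theta)$ are affinely independent and that their barycentric coordinates on $F_\theta$ are positive multiples of $y_0,\dots,y_m$. So $T_\theta$ is the simplex with these vertices.

If $x\in Z$, choose $\theta_k\in[0,1]$ with $s_k(x)=\theta_k(s_k(x)+s_k'(x))$. Then $x\in T_\theta$. Finally, $Z$ is defined by $n+t+1$ inequalities if $t<n$, and by $2n$ nontrivial ones if $t=n$. □

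### 2.3. COVERING BY PRISMS

A *prism of depth $t$* is a nonsingular affine image of the product of an $m$-simplex and $[0,1]^t$. A prism in the interior of $L$ is the cell of a decomposition cut in which each mirror hyperplane is parallel to its base. All our upper bounds for norms use only such cells.

A *corner* is a nonsingular affine image of a convex body $R\subset\mathbb R^n_+$ such that $0\le x'\le x\in R$ implies $x'\in R$. Every prism is a corner. The next two facts are well known.

LEMMA 2.2.

1. *A corner $R\subset\mathbb R^n$ contains a parallelepiped of volume at least $e^{-n}\operatorname{vol}R$.*
2. *A symmetric convex body $K\subset\mathbb R^m$ contains a simplex of volume at least $(2\pi e)^{-m/2}\operatorname{vol}K/\sqrt{m!}$.*

*Proof.* (1) Take $R\subset\mathbb R^n_+$ as in the definition, and let $b$ maximize $\prod x_i$ over $R$. By optimality, $\sum x_i/b_i\le n$ on $R$. Hence $\operatorname{vol}R\le(n^n/n!)\prod b_i$, and the box $[0,b]$ will do.

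(2) We may assume that $B^m$ is the ellipsoid of least volume containing $K$. By the polar form of the lemma of Dvoretzky and Rogers (1950), there are $v_1,\dots,v_m\in K$ with $|\det(v_1,\dots,v_m)|\ge\sqrt{m!/m^m}$. Take $\operatorname{conv}(0,v_1,\dots,v_m)$ and use $\operatorname{vol}K\le(2\pi e/m)^{m/2}$. □

A norm is *unconditional* if it is invariant under sign changes of the coordinates. All $\ell_p$-norms are unconditional.

PROPOSITION 2.1. *Let $K$ be the unit ball of a norm and $0<\varepsilon\le1$. Suppose that $t=0$ or that the norm is unconditional. Then $K$ can be covered by at most $(C/\varepsilon)^n\sqrt{(n-t)!}$ prisms of depth $t$ lying in the interior of $(1+\varepsilon)K$.*

*Proof.* We first find a prism $W\subset K$ of depth $t$ with $\operatorname{vol}W\ge9^{-n}\operatorname{vol}K/\sqrt{m!}$. For $t=0$ this is Lemma 2.2.2. In the unconditional case let $K_1$ and $K_2$ be the sections of $K$ with the two factors of $\mathbb R^m\times\mathbb R^t$. Then $K\subset K_1\times K_2\subset2K$. Take the simplex of Lemma 2.2.2 in $K_1$. Take the box $[-b,b]$ in $K_2$, where $[0,b]$ is the box found above for $K_2\cap\mathbb R_+^t$. Their product, scaled by $1/2$, is the required $W$.

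Let $W'\subset W$ be a parallelepiped with $\operatorname{vol}W'\ge e^{-n}\operatorname{vol}W$, and tile $\mathbb R^n$ by translates $z+\frac\varepsilon3W'$. If such a tile meets $K$, then
$$z+\tfrac\varepsilon3W\subset K+\tfrac\varepsilon3(W-W)\subset(1+\tfrac{2\varepsilon}3)K.$$
Comparing volumes, we see that at most $(5e/\varepsilon)^n\operatorname{vol}K/\operatorname{vol}W$ tiles meet $K$. The corresponding prisms cover $K$. □

This cover can be used without knowing that the incumbent is optimal. Let $K$ be the ball whose radius is the norm of the incumbent. Pass through the tiles that meet $P$, and compute a feasible point in each by linear programming. If the point lies outside $K$, it improves the incumbent. Otherwise the cut belonging to the prism discards the part of $P$ in that tile.

## 3. The Euclidean Norm

### 3.1. THE VOLUME OF A CELL

Each simplex $T_\theta$ fills only a small part of the section of an ellipsoid with $F_\theta$. The flats $F_\theta$ are not parallel, so integrating over $\theta$ introduces a Jacobian. It turns out to be a product of $t$ affine functions, which we control with the next lemma. Inequalities of this type for general polynomials are known (see Carbery and Wright, 2001). The case we need has a short proof.

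LEMMA 3.1. *Let $E\subset\mathbb R^m$ be a convex body and $p$ a product of $t$ affine functions. Then*
$$\operatorname{vol}(E)\,\max_E|p|\le4^{m+t}\int_E|p|.$$

*Proof.* For every real $a$ we have
$$\int_0^1\log|1-ar|\,dr\ge-1-1/e>-\log4.\tag{2}$$
Indeed, for $a\le1$ the integrand is at least $\log(1-r)$, and for $a>1$ the integral equals $-1+\frac{a-1}{a}\log(a-1)$.

Let $x^*$ maximize $|p|$ on $E$. We may assume $p(x^*)\ne0$. Let $X$ be uniformly distributed on $E$. For $0<r<1$ the set $x^*+r(E-x^*)$ lies in $E$, so
$$\frac1{\operatorname{vol}E}\int_E|p|\ \ge\ r^m\,\mathbb E\,|p(x^*+r(X-x^*))|.$$
For fixed $X$ we can write $p(x^*+r(X-x^*))=p(x^*)\prod_{k=1}^t(1-a_kr)$. Average over $r\in(0,1)$ and apply Jensen's inequality to the logarithm. By (2) the average of the right-hand side is at least $e^{-m}4^{-t}|p(x^*)|$. □

PROPOSITION 3.1. *Let $Z$ be a cell of depth $t$ for $L$, let $H$ be a closed halfspace, and let $E$ be an ellipsoid containing $L\cap H$. Then*
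$$\operatorname{vol}(Z\cap H)\le\frac{14^n}{\sqrt{(n-t)!}}\operatorname{vol}E.$$

*Proof.* Since $D_0(\theta)\neq0$, we can use $\eta=(y_1,\dots,y_m)$ as coordinates on $F_\theta$. Volumes and integrals on $F_\theta$ refer to these coordinates. For $m=0$ they refer to counting measure, and (3) and (4) below are then trivial.

We first consider one slice. By Lemma 2.1, $T_\theta\cap H$ is a polytope with at most $m+2$ facets contained in the ellipsoid $F_\theta\cap E$. An $m$-polytope with at most $m+2$ facets is a union of at most $2^m$ simplices. This follows by induction, since at most two facets miss a given vertex, and each of them has at most $m+1$ facets.

By Hadamard's inequality a simplex in $B^m$ has volume at most $2^m/m!$. By (1) it therefore fills at most the fraction $m^{m/2}/m!\le e^{m/2}/\sqrt{m!}$ of $B^m$. Ratios of volumes are affinely invariant, so
$$\operatorname{vol}(T_\theta\cap H)\le\frac{(2\sqrt e)^m}{\sqrt{m!}}\operatorname{vol}(F_\theta\cap E).\tag{3}$$
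Put $w_k=s_k+s_k'$ and $p=w_1\cdots w_t$. From (3), Lemma 3.1 and $8\sqrt e<14$ we obtain
$$\int_{T_\theta\cap H}|p|\le\frac{14^n}{\sqrt{m!}}\int_{F_\theta\cap E}|p|.\tag{4}$$

Now let $\Phi(\theta,\eta)$ be the point of $F_\theta$ with coordinates $\eta$. The map $\Phi$ is smooth on $[0,1]^t\times\mathbb R^m$. Differentiating its defining equations gives
$$\nabla y_i^{\mathsf T}d\Phi=d\eta_i,\qquad(\nabla h_k^\theta)^{\mathsf T}d\Phi=w_k(\Phi)\,d\theta_k.$$
Hence its Jacobian has absolute value $|p(\Phi)|/|D_0(\theta)|$. On the set where this is nonzero $\Phi$ is injective, because there $\theta_k=s_k(\Phi)/w_k(\Phi)$.

We apply the change of variables formula twice, first with the inclusion $Z\subset\bigcup T_\theta$ and then with this injectivity. Together with (4) this gives
$$\operatorname{vol}(Z\cap H)\le\int_{[0,1]^t}\frac{d\theta}{|D_0(\theta)|}\int_{T_\theta\cap H}|p|
\le\frac{14^n}{\sqrt{m!}}\int_{[0,1]^t}\frac{d\theta}{|D_0(\theta)|}\int_{F_\theta\cap E}|p|
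\le\frac{14^n}{\sqrt{m!}}\operatorname{vol}E.\qquad\square$$

### 3.2. THE NUMBER OF CUTS

To obtain the dependence on $\varepsilon$ we apply Proposition 3.1 to caps around the points of $V$, following an idea of Elekes (1986). The exponent $(n-1)/2$ is the one known from polyhedral approximation (Dudley, 1974).

THEOREM 3.1. *Let $n\ge2$, $0\le t\le n$, $0<\varepsilon\le1$ and $L=(1+\varepsilon)B$. Then*
$$c^n\sqrt{(n-t)!}\;\varepsilon^{-(n-1)/2}\ \le\ \max_P\,\nu_t(P,L)\ \le\ C^n\sqrt{(n-t)!}\;\varepsilon^{-(n-1)/2},$$
*where $P$ ranges over the polytopes with $\max_{x\in P}|x|=1$. Moreover, the cube $P$ inscribed in $B$ satisfies $\nu_t(P,L)\ge58^{-n}\sqrt{(n-t)!}$.*

*Proof.* The bound in Proposition 3.1 increases with the depth, so it applies to all cells of depth at most $t$.

(1) *The cube.* Choose $H\supset L$ and $E=2B$. Every cell has volume at most $28^n(2\pi e/n)^{n/2}/\sqrt{m!}$, and the cube has volume $(2/\sqrt n)^n$. Since $14\sqrt{2\pi e}<58$, this proves the last assertion. It also proves the lower bound for $\varepsilon\ge1/8$.

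(2) *The lower bound for $\varepsilon<1/8$.* Let $P$ be a polytope inscribed in $B$ that contains $(1-\varepsilon)B$. Then $P$ contains the shell
$$\Sigma=\{x\mid1-2\varepsilon\le|x|\le1-\varepsilon\},\qquad\operatorname{vol}\Sigma\ge\varepsilon\,(3/4)^n\operatorname{vol}B.$$
Let $Z$ be a cell, and let $V$ be as in Lemma 2.1. A cell of depth $t'$ has $|V|\le2^{t'}(n-t'+1)\le2^n$. Every $x\in Z\cap\Sigma$ lies in $\operatorname{conv}(V)$, so some $v\in V$ satisfies $v^{\mathsf T}x\ge|x|^2$. For $u=v/|v|$ it follows that
$$u^{\mathsf T}x\ge\frac{(1-2\varepsilon)^2}{1+\varepsilon}\ge1-5\varepsilon.$$
Thus $Z\cap\Sigma$ is covered by at most $2^n$ halfspaces $H=\{x\mid u^{\mathsf T}x\ge1-5\varepsilon\}$ with $|u|=1$.

Each cap $L\cap H$ lies in a cylinder of height $6\varepsilon$ and radius $\sqrt{12\varepsilon}$. Hence it lies in an ellipsoid with one semiaxis $3\sqrt2\,\varepsilon$ and $n-1$ semiaxes $\sqrt{24\varepsilon}$. This ellipsoid has volume at most $5^n\varepsilon^{(n+1)/2}\operatorname{vol}B$. Proposition 3.1 yields
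$$\operatorname{vol}(Z\cap\Sigma)\le\frac{140^n}{\sqrt{m!}}\,\varepsilon^{(n+1)/2}\operatorname{vol}B.$$
Comparison with $\operatorname{vol}\Sigma$ gives the lower bound.

(3) *The upper bound.* Let $\delta=\sqrt\varepsilon/2$, and let $U$ be a maximal set of unit vectors with mutual distances greater than $\delta$. The balls of radius $\delta/2$ around these vectors are disjoint and lie between the spheres of radii $1\pm\delta/2$. Hence
$$|U|\le2n(1+2/\delta)^{n-1}\le2n(5/\sqrt\varepsilon)^{n-1}.$$
By maximality, the cylinders $[0,u]+(\delta B\cap u^\perp)$, $u\in U$, cover $B$.

Let $t\ge1$. Apply Proposition 2.1 in the space $u^\perp$ with tolerance 1. It covers $\delta B\cap u^\perp$ by at most $C^n\sqrt{m!}$ prisms of depth $t-1$ lying in $2\delta B\cap u^\perp$. Adding the segment $[0,u]$ gives prisms of depth $t$ that cover the cylinder. They lie in $\sqrt{1+\varepsilon}\,B$, and hence in the interior of $L$.

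For $t=0$ cover $\delta B\cap u^\perp$ by $(n-1)$-simplices in the same way, and split each of the resulting prisms into $n$ simplices. □

Since $\log m!=O(n)$ if and only if $m=O(n/\log n)$, Theorem 3.1 and Proposition 2.1 give the following threshold.

COROLLARY 3.1. *Fix $0<\varepsilon\le1$ and let $t=t(n)$. For the Euclidean norm, and likewise for the class of all unconditional norms, the worst-case value of $\nu_t$ is $2^{O(n)}$ if and only if $n-t=O(n/\log n)$.*

## 4. Arbitrary Norms

We now construct a norm for which no cell is more than $C^n$ times larger than the best simplex. We use only the fact that a cell has at most $2n$ facets. We need the theorem of Vaaler (1979): every section of a cube $[-1,1]^N$ with an $n$-dimensional linear subspace has volume at least $2^n$.

The norm is random, in the manner of Gluskin (1981). We do not form a net of candidate polytopes. Instead we discretize the linear programming multipliers that certify containment. For this we use random rounding, a device employed for random matrices by Livshyts (2021), among others.

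Let $\mathcal M$ be the set of nonnegative $(2n,6n)$-matrices whose entries are multiples of $1/n$ and whose column sums are at most 3. There are $\binom{5n}{2n}\le2^{5n}$ possible columns, so
$$|\mathcal M|\le2^{30n^2}.\tag{5}$$

LEMMA 4.1. *Let $A$ be an $(n,2n)$-matrix, and let $\Lambda$ be a nonnegative $(2n,6n)$-matrix with column sums at most 1. Then there is $M\in\mathcal M$ such that $R=\Lambda-M$ satisfies*
$$\det(ARR^{\mathsf T}A^{\mathsf T})\le\Big(\frac3{2n}\Big)^n\det(AA^{\mathsf T}).$$

*Proof.* Round each entry of $\Lambda$ independently to one of the two adjacent multiples of $1/n$, preserving its expectation. The result $M$ lies in $\mathcal M$. The entries of $R$ are independent, with mean 0 and variance at most $1/(4n^2)$.

Let $I$ be a set of $n$ columns of $R$. By the Cauchy–Binet formula,
$$\det(AR_I)=\sum_{\varphi}\pm\det(A_{\varphi(I)})\prod_{i\in I}R_{\varphi(i),i},$$
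where $\varphi$ runs over the injections $I\to\{1,\dots,2n\}$ and a set as subscript selects columns. The products belonging to different $\varphi$ are orthogonal random variables. Each set of $n$ columns of $A$ occurs $n!$ times. Hence
$$\mathbb E\det(AR_I)^2\le n!\,(4n^2)^{-n}\det(AA^{\mathsf T}).$$
Now $\det(ARR^{\mathsf T}A^{\mathsf T})=\sum_I\det(AR_I)^2$ and $\binom{6n}{n}n!\le(6n)^n$. So the asserted inequality holds in expectation, and therefore for some $M$. □

THEOREM 4.1. *For every $n$ there is a symmetric $n$-dimensional polytope $K$ with at most $12n$ facets such that every polytope $Q\subset2K$ with at most $2n$ facets satisfies*
$$\operatorname{vol}Q\le(C/\sqrt n)^n\operatorname{vol}K.$$

*Proof.* (1) *Choice of $K$.* For each $M\in\mathcal M$ fix a $(6n,4n)$-matrix $U_M$ with orthonormal columns and $MU_M=0$. Let $G$ be an $(n,6n)$-matrix with independent standard normal entries. Then $GU_M$ is also standard normal. So
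$$\Delta_M:=\det(GU_MU_M^{\mathsf T}G^{\mathsf T})$$
is distributed as a product of independent variables $\chi_k^2$, $k=3n+1,\dots,4n$. For these $k$,
$$\mathbb E\,(\chi_k^2)^{-n}=\frac1{(k-2)(k-4)\cdots(k-2n)}\le n^{-n}.$$
Put $\beta=2^{-32}$. Markov's inequality gives $\operatorname{Prob}(\Delta_M\le(\beta n)^n)\le\beta^{n^2}$. By (5), the probability that this happens for some $M$ is at most $1/4$. Also $\mathbb E\det(GG^{\mathsf T})\le(6n)^n$. Hence we can fix $G$ with
$$\det(GG^{\mathsf T})\le2(6n)^n\quad\text{and}\quad\Delta_M>(\beta n)^n\ \text{ for all }M\in\mathcal M.\tag{6}$$
In particular $G$ has rank $n$. Let $K=\{x\mid G^{\mathsf T}x\in[-1,1]^{6n}\}$. Vaaler's theorem and (6) give
$$\operatorname{vol}K\ge2^n\det(GG^{\mathsf T})^{-1/2}\ge(c/\sqrt n)^n.\tag{7}$$

(2) *A determinant bound for $Q$.* We may assume that $Q$ is full-dimensional. Describe it by exactly $2n$ inequalities, repeating some if necessary. Let $q\in Q$ maximize the product of the slacks. Then
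$$Q-q=\{x\mid a_j^{\mathsf T}x\le1,\ j=1,\dots,2n\}\quad\text{with}\quad\textstyle\sum_ja_j=0.$$
Let $A$ have the columns $a_j$. On $Q-q$ the slacks $1-a_j^{\mathsf T}x$ are nonnegative and sum to $2n$. Any $n$ of them, indexed by $J$, map $Q-q$ into a simplex of volume $(2n)^n/n!$. Hence $|\det A_J|\operatorname{vol}Q\le(2e)^n$. Summing the squares over the at most $4^n$ sets $J$ gives
$$\operatorname{vol}Q\le(4e)^n\det(AA^{\mathsf T})^{-1/2}.\tag{8}$$

(3) *Use of the containment.* Since $Q-q\subset4K$, each column $g$ of $G$ satisfies $g^{\mathsf T}x\le4$ on $Q-q$. By linear programming duality, $G=4A\Lambda$ with $\Lambda$ as in Lemma 4.1. Take $M$ and $R$ from that lemma. Then $GU_M=4ARU_M$. As $U_MU_M^{\mathsf T}$ is an orthogonal projection, (6) implies
$$(\beta n)^n<\Delta_M\le16^n\det(ARR^{\mathsf T}A^{\mathsf T})\le(24/n)^n\det(AA^{\mathsf T}).$$
With (8) this gives $\operatorname{vol}Q\le(C/n)^n$, and (7) completes the proof. □

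THEOREM 4.2. *Let $0<\varepsilon\le1$. For every norm on $\mathbb R^n$ with unit ball $K$ and every polytope $P\subset K$,*
$$\nu_0(P,(1+\varepsilon)K)\le(C/\varepsilon)^n\sqrt{n!}.$$
*If $P=K$ is the polytope of Theorem 4.1, then for every $t=0,\dots,n$,*
$$\nu_t(P,(1+\varepsilon)K)\ge c^n\sqrt{n!}.$$

*Proof.* The first assertion follows from Proposition 2.1. By Lemma 2.1, Theorem 4.1 applies to every cell for $(1+\varepsilon)K$. A cover of $K$ therefore has at least $(c\sqrt n)^n\ge c^n\sqrt{n!}$ members. □

This lower bound concerns the method and not the problem, since this norm can be maximized over any polytope by $12n$ linear programs.

## 5. Comparison with Classical Partition Methods

In the worst cases above, prisms were as good as general cells. On individual problems this fails. Mirror hyperplanes that are not parallel to their bases can save a superexponential factor.

The classical partition methods cover $P$, up to a set of measure zero, by corners contained in $L$. For a concavity cut the corner is a simplex. A simplicial or rectangular algorithm with affine bounds discards a simplex or box $T$ when an affine minorant $\ell$ of $f$ on $T$ satisfies $\ell\ge\hat f-\varepsilon$ on $T\cap P$. In that case
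$$T\cap P\subset\{x\in T\mid\ell(x)\ge f^*-\varepsilon\}\subset L.$$
If the middle set is full-dimensional, it is a corner. To see this, take a vertex of $T$ maximizing $\ell$ as origin and its edges as axes.

Our example is the feasible set of the linear program of a discounted Markov decision process (see Puterman, 1994) on a graph without short cycles.

THEOREM 5.1. *For infinitely many $n$ there are a polytope $P\subset\mathbb R^n$ with $2n$ facets and a piecewise linear concave function $f$ with bounded level sets such that the following hold for all $0<\varepsilon\le1$.*

1. *Starting at any vertex, cone decomposition can reach depth $n$ with the constraints of $P$ as mirrors. In particular, $\nu_n(P,L)=1$.*
2. *Every cover of $P$ by corners contained in $L$ has at least $(c\log n)^{n/2}$ members.*

*Proof.* By Erdős and Sachs (1963), for every $g\ge3$ there is a 4-regular graph on $n\le3^g$ nodes with no cycle shorter than $g$. Orient its $2n$ edges so that two arcs enter and two arcs leave each node. For $z\in\mathbb R^{2n}$ let $\mathrm{out}_k(z)$ and $\mathrm{in}_k(z)$ be the sums of $z$ over the arcs leaving and entering node $k$. Put
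$$E_\gamma=\{z\mid\mathrm{out}_k(z)=\gamma\,\mathrm{in}_k(z),\ k=1,\dots,n\}.$$

A vector $z\in E_1$ is a circulation. After the arcs with negative values are reversed, it is a nonnegative combination of directed cycles. Hence $\|z\|_1\ge g\|z\|_\infty$. By compactness we can fix $\gamma\in(0,1)$ so close to 1 that $\|z\|_1\ge\frac g2\|z\|_\infty$ on $E_\gamma$. Then
$$|z|^2\le\|z\|_1\|z\|_\infty\le\tfrac2g\|z\|_1^2\qquad\text{for all }z\in E_\gamma.\tag{9}$$

Let $\mathbf 1$ be the vector of ones. We work in the affine space $\mathcal A=\mathbf 1+E_\gamma$ and define
$$P=\{x\in\mathcal A\mid x\ge0\},\qquad f(x)=\min_ax_a.$$
Summing the node equations gives $\sum_ax_a=2n$ on $\mathcal A$. So $P$ and the level sets of $f$ are bounded.

(1) Choose one outgoing arc at each node and set the other coordinates to zero. The equations of $\mathcal A$ become
$$(I-\gamma S)x=2(1-\gamma)\mathbf 1,$$
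where $S$ is a column stochastic $(n,n)$-matrix. Since $(I-\gamma S)^{-1}=\sum_{i\ge0}\gamma^iS^i$, the solution is unique and positive. Thus $\mathcal A$ has dimension $n$, and we identify it isometrically with $\mathbb R^n$.

The $2^n$ choices give distinct nondegenerate vertices of $P$. There are no other vertices, because every feasible point is positive on some outgoing arc of each node. At all vertices $f=0=f^*$, so they lie in the interior of
$$L=\{x\in\mathcal A\mid x\ge-\varepsilon\mathbf 1\}.$$

Let $s_k$ and $s_k'$ be the coordinates of the two arcs leaving node $k$, with $s_k=0$ at the starting vertex. Two vertices whose choices differ at one node are the ends of an edge of $P$, so their rays point towards each other. Hence cone decomposition can use $s_1',\dots,s_n'$ as mirrors one after another. The resulting cell is $P$.

(2) Let $q+\sum_{k=1}^n[-z_k,z_k]$ be a parallelepiped in $L$. For every arc $a$ we have $\sum_k|z_{k,a}|\le q_a+\varepsilon$. Summing over the arcs gives $\sum_k\|z_k\|_1\le4n$. By Hadamard's inequality, (9) and the inequality of arithmetic and geometric means, the volume of the parallelepiped is at most
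$$2^n\prod_k|z_k|\le2^n(2/g)^{n/2}4^n=2^n(32/g)^{n/2}.$$
By Lemma 2.2.1, a corner in $L$ has volume at most $e^n$ times this bound.

On the other hand, $P$ contains $\mathbf 1+(E_\gamma\cap[-1,1]^{2n})$, so $\operatorname{vol}P\ge2^n$ by Vaaler's theorem. A cover therefore needs at least $(g/(32e^2))^{n/2}$ corners. Since $\log_3n\le g\le n$, letting $g\to\infty$ proves the theorem. □

## 6. Concluding Remarks

For the Euclidean norm, depth $t$ divides the worst-case number of cuts by $\sqrt{n!/(n-t)!}$, up to factors exponential in $n$. For arbitrary norms and fixed tolerance the worst-case gain is at most exponential. Because of these exponential factors, the results make no prediction for dimensions as small as those in the experiments of Porembski (2004).

The threshold in Corollary 3.1 comes from the doubling construction and is not inherent in N-sets. If $d$ divides $n$, the vertices of a product of $n/d$ simplices of dimension $d$ form an N-set with $(d+1)^{n/d}$ elements. A cube of side $\varepsilon/(2\sqrt{nd})$ lies in such a product of diameter less than $\varepsilon$. A grid therefore covers $B$ by $(C\sqrt d/\varepsilon)^n$ of these products inside $(1+\varepsilon)B$. So for fixed $0<\alpha<1$ and fixed $\varepsilon$, general N-sets with at most $2^{\alpha n}$ elements permit singly exponential covers, whereas those produced by cone decomposition do not.

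Two questions remain open. The first is whether subdivisions between and within the cones, started at a single vertex, can always achieve a singly exponential number of cuts for the Euclidean norm at full depth and fixed $\varepsilon$. The second is the largest possible gain in Theorem 5.1, and in particular whether it is always $n^{o(n)}$.
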